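\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}

\title{The Optimal Rate of Hypothesis Transfer Learning\\ for Every Continuous Transformation Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hypothesis transfer learning (HTL), the target regression function is modelled as $G(f^{so},w)$, where $f^{so}$ is the source regression function and $w$ is easy to learn. Du, Koushik, Singh and P\'oczos bounded the error when $G$ is Lipschitz and invertible, the labels admit an unbiased transformation, and the learner for $w$ is stable. We remove all four conditions and determine the optimal worst-case excess risk. It is the sum of a source term, which the learner does not amplify, and an area under the learning curve of $w$. The limits of the area are set by the smallest and largest slopes of $G$. One procedure attains this bound without knowing the curve or the design. A lower bound matches it for every continuous $G$ and every nonincreasing curve no faster than the parametric one, up to absolute constants in the risk and the sample sizes. The formula also quantifies the value of unlabeled target data. The procedure is not computationally efficient.
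\end{abstract}

\section{Introduction}

Suppose that a predictor has been fitted on a source domain where data are plentiful, and that we must predict on a related target domain where labels are scarce. Du et al.~\cite{du} describe the relation by a known \emph{transformation function} $G$ and an unknown \emph{auxiliary function} $w$:
\begin{equation}\label{eq:model}
f^{ta}(x)=G\bigl(f^{so}(x),w(x)\bigr).
\end{equation}
For instance, a new sensor may multiply an oscillating source signal by a slowly varying gain, so that $G(a,b)=ab$. It may also add a drift and then saturate, so that $G(a,b)=\tanh(a+b)$. In both cases one hopes that learning $f^{ta}$ costs no more than learning $w$.

The main theorem of \cite{du} confirms this hope under conditions. It needs $G$ to be Lipschitz and invertible in $b$. It needs a bounded Lipschitz map that turns a target label into an unbiased observation of $w$. Finally, the learner for $w$ must be stable under changes of its labels, and its stability coefficients multiply the source error. For kernel ridge regression the resulting multiplier is a power of the target sample size.

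Neither sensor fits these conditions. The first transformation cannot be inverted at the zeros of $f^{so}$. The second has no label map that is unbiased for all noise laws. Indeed, noiseless labels force such a map to be the inverse of $G(a,\cdot)$, and two-point noise then forces it to be affine.

In this paper we ask what can be guaranteed from only two things: the function $G$, and the risk $r(j)$ of some learner for $w$ on $j$ direct observations. With $n$ labeled target points and $N\ge n$ target features in total, the answer is
\begin{equation}\label{eq:informal}
\text{excess risk}\ \asymp\ \Omega(\delta)+\inf_{t>0}\Bigl\{t+\int_{\lambda(t)}^{2\Lambda(t)} r\bigl(\min\{sn,N\}\bigr)\,ds\Bigr\}.
\end{equation}
Here $\delta$ is the $L_2$ error of the source hypothesis and $\Omega$ is a squared modulus of continuity of $G$ in $a$. The numbers $\lambda(t)$ and $\Lambda(t)$ are the extreme squared slopes of $G$ in $b$ at resolution $t$. Theorem~\ref{thm:upper} gives the upper bound for every learner. Theorem~\ref{thm:lower} gives a matching worst-case lower bound separately for each $G$ and each curve.

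Three consequences illustrate the formula. A Lipschitz $G$ preserves every rate $j^{-\zeta}$ with $\zeta<1$, whether or not it is invertible. The parametric rate can lose a factor $\log n$, even when $G$ is smooth and invertible. For a non-Lipschitz $G$, unlabeled data can improve the exponent of the rate. These results address both directions left open in \cite{du}, namely lower bounds and the use of unlabeled target data.

Section~\ref{sec:pre} fixes the setting and reviews earlier work. Section~\ref{sec:G} defines the quantities in \eqref{eq:informal} and the procedure. Section~\ref{sec:main} states the risk bounds, and Section~\ref{sec:select} treats the choice of $G$. Proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Setup}

A target observation is a pair $(X,Y)$, where $X$ has an unknown law $P$ on a measurable space $\X$, $|Y|\le1$, and $f^{ta}(x)=\E[Y\mid X=x]$. We observe $n\ge1$ independent pairs $(X_i,Y_i)$ and further independent features $X_{n+1},\dots,X_N$. The case $N=n$ has no unlabeled data. We write $\|\cdot\|$ for the norm of $L_2(P)$, so that the excess squared-loss risk of $\hat f$ is $\|\hat f-f^{ta}\|^2$.

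The source domain is available only through a hypothesis $h=\hat f^{so}$, trained independently of the target data and treated as fixed. Both $h$ and $f^{so}$ take values in a compact interval $\I$. A transformation function is any continuous map $G:\I\times[-1,1]\to[-1,1]$, and auxiliary functions take values in $[-1,1]$. Other bounded ranges reduce to these by scaling. Unless stated otherwise, $C$ denotes an absolute constant.

\subsection{Learning Curves}

A \emph{learner} $\A$ maps each finite labeled sample, including the empty one, to a function $\X\to[-1,1]$. We assume only that the prediction is jointly measurable in the sample and the evaluation point.

For $b\in[-1,1]$, let $K_b$ be the law on $\{-2,2\}$ with mean $b$. Let $(X_i,V_i)$ be independent pairs with $X_i\sim P$ and $V_i\mid X_i\sim K_{w(X_i)}$. The \emph{learning curve} of $\A$ at $(P,w)$ is
\[
r_j=\E\bigl\|\A\bigl((X_i,V_i)_{i\le j}\bigr)-w\bigr\|^2,\qquad j=0,1,2,\dots
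\]
This is an ordinary regression problem with bounded labels, so any risk bound for that setting bounds $r_j$. We extend sequences to real arguments by $r(x)=r_{\lfloor x\rfloor}$. The $\chi^2$ bound on relative entropy and Hoeffding's lemma give
\begin{equation}\label{eq:channel}
\KL(K_b\|K_{b'})\le\tfrac12(b-b')^2,\qquad \E_{V\sim K_b}\,e^{s(V-b)}\le e^{2s^2}.
\end{equation}

\subsection{Related Work}

Kuzborskij and Orabona~\cite{ko} connected HTL with stability in linear regression, and Wang et al.~\cite{wang} analysed the offset model $G(a,b)=a+b$. Much of the nonparametric theory since \cite{du} also concerns additive relations. Lin and Reimherr~\cite{lin} give adaptive rates and lower bounds for Sobolev offsets. Cai and Pu~\cite{cai} and Wang et al.~\cite{feng} treat H\"older and kernel classes, and Zhou~\cite{zhou} treats H\"older corrections to a fixed predictor. Ren et al.~\cite{ren} cover two-stage least squares over general classes under entropy conditions.

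Beyond offsets, Minami et al.~\cite{minami} study affine transformations, and Halconruy et al.~\cite{halconruy} obtain minimax rates for a cellwise transfer model. Xiang et al.~\cite{xiang} consider known linear operators with no auxiliary function. For a generic second-stage learner, Kennedy's oracle inequality~\cite{kennedy} requires pseudo-outcomes and stability, as \cite{du} does. Rates for compositions of smooth functions are well understood \cite{bb,sh}. We know of no earlier result that gives the optimal rate as a function of an arbitrary $G$ and an arbitrary learning curve.

Our proofs build on several established ideas. The link between cumulative risk and metric entropy appears in Haussler and Opper~\cite{ho} and Yang and Barron~\cite{yb}. Estimation over nets with small local cardinality goes back to Le Cam~\cite{lecam} and Birg\'e~\cite{birge}. Hopkins et al.~\cite{hopkins} build covers by running a learner on hypothetical labelings of unlabeled data. Passing from a finite pool to a new point by symmetry is the device of Haussler, Littlestone and Warmuth~\cite{hlw}. One lower bound uses Shamir's secret sharing~\cite{shamir}.

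\section{Transformation Functions}\label{sec:G}

We first describe how $G$ distorts distances. For $a\in\I$ and $b\ne b'$ write $\Gamma=G(a,b)-G(a,b')$. For $t>0$ define
\[
\lambda(t)=\min_{a,\,b\ne b'}\frac{\max\{t,\Gamma^2\}}{(b-b')^2},\qquad
\Lambda(t)=\max_{a,b,b':\ \Gamma^2\ge t}\frac{\Gamma^2}{(b-b')^2},
\]
with $\Lambda(t)=0$ if no triple has $\Gamma^2\ge t$. By compactness the extrema are finite and attained. If $\Lambda(t)>0$, then $0<\lambda(t)\le\Lambda(t)$. In all cases,
\begin{equation}\label{eq:slopes}
\Gamma^2\le t+\Lambda(t)(b-b')^2,\qquad \lambda(t)(b-b')^2\le t+\Gamma^2 .
\end{equation}
We call $J(t)=[\lambda(t),2\Lambda(t)]$ the \emph{window} of $G$. It shrinks as $t$ grows, and it is empty when $\Lambda(t)=0$. For a nonnegative sequence $r$, put
\[
\Phi_r(n,N)=\inf_{t>0}\Bigl\{t+\int_{J(t)}r\bigl(\min\{sn,N\}\bigr)\,ds\Bigr\}.
\]
Informally, where $G$ has squared slope $s$, the $n$ target labels are worth $sn$ direct observations of $w$. The sensitivity of $G$ to the source is measured by
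\[
\Omega(\delta)=\sup_{a\ne a',\,b}\ \bigl(G(a,b)-G(a',b)\bigr)^2\min\Bigl\{1,\frac{\delta^2}{(a-a')^2}\Bigr\}.
\]

\noindent\textbf{Example: Lipschitz Transfer.} If $G$ is $L$-Lipschitz in each argument, then $\Omega(\delta)\le L^2\delta^2$ and $J(t)\subset[0,2L^2]$. This includes scale transfer with a vanishing source.

\smallskip
\noindent\textbf{Example: Bi-Lipschitz Transfer.} If $L_0|b-b'|\le|\Gamma|\le L|b-b'|$ with $L_0>0$, then $J(t)\subset[L_0^2,2L^2]$. This includes offset transfer and $\tanh(a+b)$.

\smallskip
\noindent\textbf{Example: Root Transfer.} If $G(a,b)=(a+|b|^\gamma)/4$ with $0<\gamma<1$, then $\Lambda(t)\asymp t^{1-1/\gamma}$ for $t\le1/16$. The upper bound follows from $|\Gamma|\le|b-b'|^\gamma/4$, and the lower bound from taking $b'=0$.

\subsection{A Meta Algorithm}

Our procedure never gives the target labels to $\A$. It tests $\A$ on simulated problems to find out which auxiliary functions $\A$ learns quickly. It then uses the real labels to choose among those functions. Throughout, set
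\[
M=N+1,\qquad k=\lceil n/2\rceil,\qquad \nu=n/400,\qquad j(s)=\lfloor\min\{s\nu,N/2\}\rfloor .
\]

\noindent\textbf{Algorithm 1} (prediction at a point $X_0$).
\begin{enumerate}
\item \emph{Pool.} Shuffle $X_0,\dots,X_N$ uniformly into a list $x_1,\dots,x_M$, and let $I_i$ be the position of $X_i$. For $z\in[-1,1]^M$ let $g(z)_i=G(h(x_i),z_i)$. Write $\|z\|_M^2=M^{-1}\sum_i z_i^2$.

\item \emph{Simulate.} For $j\le N/2$, draw $j+1$ positions without replacement. Give each of the first $j$ positions $i$ an independent label from $K_{z_i}$, and train $\A$ on them. Let $\hat r_j(z)$ be the expected squared error in predicting the entry of $z$ at the last position. Put
\[
A_t(z)=\int_{J(t)}\hat r_{j(s)}(z)\,ds .
\]

\item \emph{Discretize.} Let $t_\ell=2^\ell/k$ for $\ell=0,1,\dots$, ending with the first $t_\ell>4$. Let $Z_\ell=\{z:A_{t_\ell}(z)<t_\ell\}$. Go through a fixed enumeration of the rational points of $[-1,1]^M$. Keep a point $z$ if it lies in $Z_\ell$ and $\|g(z)-g(z')\|_M^2>32t_\ell$ for all points $z'$ kept earlier. Call the resulting finite set $S_\ell$.

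\item \emph{Select.} Breaking ties in a fixed order, let $(\hat\ell,\hat z)$ minimize
\[
\frac1k\sum_{i=1}^k\bigl(Y_i-g(z)_{I_i}\bigr)^2+t_\ell\qquad\text{over all $\ell$ and $z\in S_\ell$}.
\]
Return $\hat f^{ta}(X_0)=G(h(X_0),\hat z_{I_0})$.
\end{enumerate}

\section{Excess Risk Analyses}\label{sec:main}

Our first result places no condition on the learner.

\begin{theorem}\label{thm:upper}
Let $G$ be any transformation function and $\A$ any learner. Consider any target distribution and any measurable $w:\X\to[-1,1]$, and let $r$ be the learning curve of $\A$ at $(P,w)$. Then Algorithm~1 satisfies
\[
\E\|\hat f^{ta}-f^{ta}\|^2\le 32\,\|G(h,w)-f^{ta}\|^2+C\,\Phi_r\Bigl(\frac n{400},\frac N2\Bigr)+\frac Cn .
\]
If \eqref{eq:model} holds and $\|h-f^{so}\|\le\delta$, the first term is at most $64\,\Omega(\delta)$.
\end{theorem}

The bound uses the curve at the actual pair $(P,w)$, so any adaptivity of $\A$ is inherited. The curve need not be monotone, and $\A$ may behave arbitrarily on other regression functions. No stability coefficient appears. In contrast to Theorem~1 of \cite{du}, the bound concerns the integrated error and not the error at a given point, and it is for a different estimator.

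Call a sequence $\rho$ an \emph{envelope} if it is nonincreasing and $\rho_j\ge1/(j+1)$. A \emph{problem} consists of a target distribution together with $f^{so}$ and $w$ satisfying \eqref{eq:model}. For lower bounds we assume $|G|\le1/2$, which leaves room for noise in labels bounded by one. Let $C_0=6000$; we have not optimized any constant.

\begin{theorem}\label{thm:lower}
Let $G$ be any transformation function with $|G|\le1/2$. Let $\rho$ be any envelope, $N\ge n\ge1$ and $\delta\ge0$. There are a finite space $\X$, a hypothesis $h$, a learner $\A$ and a finite family of problems with the following properties. Every problem in the family has $\|h-f^{so}\|\le\delta$ and $r_j\le C_0\rho_j$ for all $j$. Every estimator $\hat f$, even one that knows the family, satisfies
\[
\max_{\text{family}}\ \E\|\hat f-f^{ta}\|^2\ \ge\ \frac1{64}\bigl(\Omega(\delta)+\Phi_\rho(6144\,n,N)\bigr).
\]
\end{theorem}

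Since $r\le C_0\rho$ implies $\Phi_r\le C_0\Phi_\rho$, the two theorems involve the same expression up to constant factors in $n$ and $N$. For regular curves these factors disappear. Let $\mathfrak M$ be the supremum, over $\X$, $h$ and $\A$, of the minimax excess risk over all problems with $\|h-f^{so}\|\le\delta$ and $r\le C_0\rho$.

\begin{corollary}\label{cor:exact}
Suppose $|G|\le1/2$ and the envelope satisfies $\rho(x)\le\kappa\rho(2x)$ for all $x\ge0$. Then
\[
\mathfrak M\asymp\Omega(\delta)+\Phi_\rho(n,N),
\]
with constants that depend only on $\kappa$. In particular, for $\I=[-1,1]$, $\delta\le1$, $n\ge2$ and $\zeta,\gamma\in(0,1)$, the order of $\mathfrak M$ is as follows, with constants depending on $\zeta$ and $\gamma$.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
$G(a,b)$ & $\rho_j=(j+1)^{-\zeta}$ & $\rho_j=(j+1)^{-1}$\\
\midrule
$(a+b)/4$ & $\delta^2+n^{-\zeta}$ & $\delta^2+n^{-1}$\\
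$ab/2$ or $(a+b^3)/4$ & $\delta^2+n^{-\zeta}$ & $\delta^2+n^{-1}\log n$\\
$(a+|b|^\gamma)/4$ & $\delta^2+n^{-\gamma\zeta/(1-\zeta+\gamma\zeta)}+N^{-\gamma\zeta}$ & $\delta^2+n^{-1}\log n+N^{-\gamma}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

For an $L$-Lipschitz $G$, the quantity $\Phi_\rho(n,N)$ does not depend on $N$ once $N\ge2L^2n$. For root transfer with exponent $\zeta$, unlabeled data lower the worst-case risk until $N\asymp n^{1/(1-\zeta+\gamma\zeta)}$, which is polynomially larger than $n$.

\smallskip
\noindent\textbf{Remark.} Unlabeled data matter only because the learner's guarantee may depend on the design. Suppose that its curve at $(P',w)$ is at most $\rho$ for every finitely supported $P'$. Then Step~2 may sample with replacement, with $j(s)=\lfloor s\nu\rfloor$ and no limit on $j$, and Theorem~\ref{thm:upper} holds with $\Phi_\rho(n/400,\infty)$. See the end of Appendix~\ref{app:upper}.

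\smallskip
Theorem~\ref{thm:lower} concerns the hardest class with a given curve. For bi-Lipschitz transformations, the upper bound is sharp for every class. Fix $h=f^{so}$ and any nonempty set $\mathcal C$ of pairs $(P,w)$. Let $\mathfrak R_n=\inf_{\A}\sup_{\mathcal C}r_n$ be the minimax risk of learning $w$ directly. Let $\mathfrak T_n$ be the minimax excess risk, with $N=n$, over all problems with $(P,w)\in\mathcal C$.

\begin{corollary}\label{cor:class}
Suppose $|G|\le1/2$ and $L_0|b-b'|\le|\Gamma|\le L|b-b'|$ with $L_0>0$. There are $c,C'>0$, depending only on $L_0$ and $L$, such that
\[
\mathfrak T_n\le C'\bigl(\mathfrak R_{\lfloor cn\rfloor}+1/n\bigr)\qquad\text{and}\qquad \mathfrak R_n\le C'\bigl(\mathfrak T_{\lfloor cn\rfloor}+1/n\bigr).
\]
\end{corollary}

We now return to the two learners studied in \cite{du}. Let $G$ be Lipschitz and $N=n$. Suppose that $r_j=O((j+1)^{-\zeta})$ with $\zeta<1$. Then $s^{-\zeta}$ is integrable over $[0,2L^2]$. Averaging Theorem~\ref{thm:upper} over a source sample of size $n_{so}$ gives
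\begin{equation}\label{eq:poly}
\E\|\hat f^{ta}-f^{ta}\|^2=O\bigl(\E\|h-f^{so}\|^2+n^{-\zeta}\bigr).
\end{equation}
Below, source labels are bounded and all fits are clipped to their known ranges.

\subsection{Kernel Smoothing}

Let $\X\subset\mathbb R^d$ be bounded, and let $f^{so}$ and $w$ be H\"older with exponents $\alpha_{so},\alpha\in(0,1]$. Consider the learner that averages the labels in the ball $B(x,\eta)$ and predicts zero if there are none. If the ball contains $q$ sample points, its conditional mean squared error is at most $O(\eta^{2\alpha})+8/(q+1)$. We have $\E(q+1)^{-1}\le[(j+1)P(B(x,\eta))]^{-1}$. Partitioning $\X$ into sets of diameter at most $\eta$ gives $\int P(B(x,\eta))^{-1}dP(x)=O(\eta^{-d})$.

The usual bandwidth therefore gives $\zeta=2\alpha/(2\alpha+d)$, and the same calculation applies to the source. If $P$ has a bounded density with respect to the source design, \eqref{eq:poly} becomes
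\[
\E\|\hat f^{ta}-f^{ta}\|^2=O\Bigl(n_{so}^{-\frac{2\alpha_{so}}{2\alpha_{so}+d}}+n^{-\frac{2\alpha}{2\alpha+d}}\Bigr).
\]
This is the rate of \cite[Theorem~2]{du}, now for every Lipschitz $G$.

\subsection{Kernel Ridge Regression}

Let both domains have design $P$, and let $\mathcal H$ be the separable RKHS of a bounded measurable kernel. Assume that the eigenvalues of its integral operator are $O(i^{-1/p})$ with $p\in(0,1)$, and that $\|f\|_\infty=O(\|f\|_{\mathcal H}^p\|f\|^{1-p})$ on $\mathcal H$. Say that $w$ has order $\beta\in(0,1]$ if $\inf_{f\in\mathcal H}\{\|f-w\|^2+\eta\|f\|_{\mathcal H}^2\}=O(\eta^\beta)$.

For such a regression function and bounded labels, Steinwart et al.~\cite[Theorem~1 and Corollary~3]{shs} prove the following. Clipped kernel ridge regression with $\eta=j^{-1/(\beta+p)}$ has squared error $O(y\,j^{-\beta/(\beta+p)})$ with probability at least $1-3e^{-y}$, for every $y\ge1$. Suppose that $f^{so}$ and $w$ have orders $\beta_{so}$ and $\beta$. Integrating this tail and applying \eqref{eq:poly} gives
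\[
\E\|\hat f^{ta}-f^{ta}\|^2=O\Bigl(n_{so}^{-\frac{\beta_{so}}{\beta_{so}+p}}+n^{-\frac{\beta}{\beta+p}}\Bigr).
\]
In \cite[Theorem~3]{du} the first term is multiplied by $n^{2/(\beta+p)}\log n$. Bounds without a polynomial multiplier were already known for Sobolev offsets~\cite{lin}. Here the bound holds for every Lipschitz $G$ and uses only the learner's ordinary regression guarantee.

\section{Finding the Best Transformation Function}\label{sec:select}

Suppose we have candidate pairs $(G_1,\A_1),\dots,(G_Q,\A_Q)$. Carry out Steps~2 and~3 for each pair on the same pool, and minimize in Step~4 over all the resulting sets.

\begin{theorem}\label{thm:select}
The resulting estimator satisfies the bound of Theorem~\ref{thm:upper} for every pair $(G_i,\A_i)$ simultaneously, with an additional term $C(\log Q)/n$.
\end{theorem}

The cost $(\log Q)/n$ is the usual one for model selection. Including $G(a,b)=b$ protects against negative transfer. If the accompanying learner has curve at most $\rho$ at $(P,f^{ta})$, for an envelope $\rho$, the risk is at most $C(\rho(n/400)+(1+\log Q)/n)$ however poor $h$ may be.

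\section{Conclusion and Future Works}

The worst-case cost of transfer through a continuous transformation function is determined by its modulus in the source argument and by an area under the auxiliary learning curve. Invertibility, unbiased label maps and stability are not needed to attain it.

Two questions remain. First, Algorithm~1 searches a high-dimensional cube, and it would be useful to know for which $G$ and $\A$ the same rate can be reached in polynomial time. Second, when $G$ is not bi-Lipschitz, a particular class can be easier than the hardest class with the same curve. Our results do not give its individual minimax risk.

\appendix
\section{Proofs}

We use Fano's inequality in the following form. Let $\theta$ be uniform on a finite set $\Theta$, and let the observation have law $\mathbb P_\theta$. If a possibly randomized guess equals $\theta$ with probability $\pi$, then for every probability measure $\mathbb Q$,
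\begin{equation}\label{eq:fano}
\pi\log|\Theta|\le\log2+\max_\theta\KL(\mathbb P_\theta\|\mathbb Q).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The main step shows that few well-separated, quickly learned candidates can have images near any one point.

\begin{lemma}\label{lem:count}
Fix the list $x_1,\dots,x_M$. For every level $\ell$, every $z^0\in[-1,1]^M$ and every $y\ge0$,
\[
\#\bigl\{z\in S_\ell:\|g(z)-g(z^0)\|_M^2\le y\bigr\}\le\exp\Bigl(7+\frac{k(2t_\ell+y)}{128}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $t=t_\ell$, $\lambda=\lambda(t)$ and $\Lambda=\Lambda(t)$. Let $S$ be the set being counted, which we may assume nonempty. If $\Lambda=0$, then \eqref{eq:slopes} shows that $|S_\ell|\le1$. So suppose $\Lambda>0$, in which case $[\Lambda,2\Lambda]\subset J(t)$.

\emph{An experiment.} For $z\in S$ define $\mathbb P_z$ as follows. Draw $s$ uniformly from $[\Lambda,2\Lambda]$ and set $m=j(s)$. Draw $2m\le N$ positions without replacement, forming two ordered blocks of length $m$. Give each drawn position $i$ an independent label from $K_{z_i}$. The observation consists of $s$, the positions and the labels.

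\emph{Decoding.} Train $\A$ separately on the two blocks. Let $T_i$ be the prediction of the first fit at $x_i$ if $i$ is outside the first block, and that of the second fit otherwise. Given the second block, each position in the first block is uniform on the complement of the second. Hence $\E[\|T-z\|_M^2\mid s]=\hat r_m(z)$. By \eqref{eq:slopes} and $z\in Z_\ell$,
\[
\E\|g(T)-g(z)\|_M^2\le t+\int_\Lambda^{2\Lambda}\hat r_{j(s)}(z)\,ds\le t+A_t(z)\le2t .
\]
So $\|g(T)-g(z)\|_M^2\le8t$ with probability at least $3/4$. Distinct points of $g(S)$ have squared distance greater than $32t$. On this event, the point of $g(S)$ nearest to $g(T)$ identifies $z$.

\emph{Information.} Put $j_0=\lceil\lambda\nu\rceil$. Under $\mathbb Q$, draw $s$ and the positions as before, and label each block in order. For the first $\min\{j_0,m\}$ positions $i$, use $K_{z^0_i}$. For each later position use $K_b$, where $b$ is the prediction at that position of $\A$ trained on the preceding part of the same block. This law does not depend on $z$.

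Apply the chain rule and \eqref{eq:channel} to both blocks. Given $s$, the relative entropy of $\mathbb P_z$ with respect to $\mathbb Q$ is at most
\[
j_0\|z-z^0\|_M^2+\sum_{j_0\le j<m}\hat r_j(z).
\]
By \eqref{eq:slopes}, the first term is at most $\nu(t+y)+4$. For $j_0\le j<m$, the interval $[j/\nu,(j+1)/\nu)$ lies in $J(t)$, because $m\le2\Lambda\nu$. On this interval $j(\cdot)$ equals $j$, because $m\le N/2$. The sum is therefore at most $\nu A_t(z)\le\nu t$.

Now \eqref{eq:fano} gives $\frac34\log|S|\le\log2+4+\nu(2t+y)$. The claim follows from $\nu\le k/200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $X_0\sim P$ be independent of the data. The shuffled list is an i.i.d.\ sample from $P$ and is independent of the positions $(I_i)$. The sets $S_\ell$ depend only on the list. We condition on the list until the last step. Write $f_i=f^{ta}(x_i)$ and
\[
D(z)=\|g(z)-f\|_M^2,\qquad
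\hat D(z)=\frac1k\sum_{i=1}^k\Bigl[(Y_i-g(z)_{I_i})^2-(Y_i-f_{I_i})^2\Bigr].
\]
For fixed $z$ we have $\E\hat D(z)=D(z)$.

\emph{Step 1: one candidate.} Let $\Delta=g(z)-f$. The $i$th summand of $\hat D(z)$ is $\Delta_{I_i}^2-2(Y_i-f_{I_i})\Delta_{I_i}$. Since $|Y_i|\le1$, Hoeffding's lemma gives
\[
\E\bigl[e^{-k\hat D(z)/4}\mid I_1,\dots,I_k\bigr]\le\prod_{i=1}^ke^{-\Delta_{I_i}^2/8}.
\]
By Maclaurin's inequality, the expected product of $k$ nonnegative numbers drawn without replacement is at most the $k$th power of the population mean. Also $\Delta_i^2/8\le1/2$, and $e^{-x}\le1-3x/4$ on $[0,1/2]$. Thus
\begin{equation}\label{eq:mgf}
\E e^{-k\hat D(z)/4}\le e^{-3kD(z)/32}.
\end{equation}

\emph{Step 2: all candidates.} Let $z^0$ minimize the continuous function $D$ over the cube, and put $y_z=\|g(z)-g(z^0)\|_M^2$. The triangle inequality gives $y_z\le4D(z)$. By Lemma~\ref{lem:count},
\[
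\sum_{z\in S_\ell}e^{-kD(z)/16}\le\sum_{z\in S_\ell}e^{-ky_z/64}
=\int_0^\infty\frac k{64}e^{-ky/64}\,\#\{z\in S_\ell:y_z\le y\}\,dy\le2e^{7+kt_\ell/64}.
\]
Define $W=\max_{\ell,\,z\in S_\ell}\{D(z)/8-\hat D(z)-t_\ell\}$. Using \eqref{eq:mgf} and $kt_\ell=2^\ell$,
\begin{equation}\label{eq:W}
\E e^{kW/4}\le\sum_\ell e^{-kt_\ell/4}\sum_{z\in S_\ell}e^{-kD(z)/16}
\le2e^7\sum_{\ell\ge0}e^{-15\cdot2^\ell/64}\le e^{10}.
\end{equation}
Jensen's inequality gives $\E W\le40/k$.

\emph{Step 3: a comparator.} Let $z^*=(w(x_i))_{i\le M}$, and let $\ell^*$ be the least level with $z^*\in Z_{\ell^*}$. It exists because the window at the last level is empty.

Fix any $t>0$. If $\ell^*\ge1$ and $t_{\ell^*-1}\ge t$, then minimality and the nesting of the windows give $t_{\ell^*-1}\le A_{t_{\ell^*-1}}(z^*)\le A_t(z^*)$. In every case, therefore,
\begin{equation}\label{eq:level}
t_{\ell^*}\le1/k+2t+2A_t(z^*).
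\end{equation}

Each $\hat r_j$ is a polynomial in $z$, so $Z_{\ell^*}$ is relatively open and $z^*$ is a limit of its rational points. The image of each such point is within squared distance $32t_{\ell^*}$ of the finite set $g(S_{\ell^*})$. Since $g$ is continuous, some $z^\circ\in S_{\ell^*}$, depending only on the list, has $\|g(z^\circ)-g(z^*)\|_M^2\le32t_{\ell^*}$. Hence $D(z^\circ)\le2D(z^*)+64t_{\ell^*}$.

The selection rule gives
\[
D(\hat z)/8\le W+\hat D(\hat z)+t_{\hat\ell}\le W+\hat D(z^\circ)+t_{\ell^*}.
\]
Taking expectations given the list,
\begin{equation}\label{eq:pool}
\E D(\hat z)\le16D(z^*)+520\,t_{\ell^*}+320/k .
\end{equation}

\emph{Step 4: a new point.} The vector $\hat z$ is a function of the list and $(I_i,Y_i)_{i\le k}$. Given these, $I_0$ is uniform on the other $M-k\ge M/2$ positions. Therefore, unconditionally,
\[
\E\|\hat f^{ta}-f^{ta}\|^2=\E\bigl(g(\hat z)_{I_0}-f_{I_0}\bigr)^2\le2\,\E D(\hat z).
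\]
Distinct entries of the list are i.i.d.\ from $P$. So $\E D(z^*)=\|G(h,w)-f^{ta}\|^2$ and $\E\hat r_j(z^*)=r_j$. Combining \eqref{eq:level} and \eqref{eq:pool},
\[
\E\|\hat f^{ta}-f^{ta}\|^2\le32\|G(h,w)-f^{ta}\|^2+2080\Bigl(t+\int_{J(t)}r_{j(s)}\,ds\Bigr)+\frac{1680}k .
\]
Taking the infimum over $t$ proves the first claim.

For $\delta>0$, the definition of $\Omega$ gives $(G(a,b)-G(a',b))^2\le\Omega(\delta)(1+(a-a')^2/\delta^2)$. Integration yields $\|G(h,w)-G(f^{so},w)\|^2\le2\Omega(\delta)$. For $\delta=0$ both sides vanish.
\end{proof}

For the remark in Section~\ref{sec:main}, draw the positions in Lemma~\ref{lem:count} with replacement, and take $T$ to be the first fit at all $M$ points. The identity $\E[\|T-z\|_M^2\mid s]=\hat r_m(z)$ and the entropy bound then hold for every $m$. Moreover, $\hat r_j(z^*)$ is the learning curve under the empirical law of the list, so it is at most $\rho_j$. The rest of the proof is unchanged.

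\subsection{Proof of Theorem~\ref{thm:lower}}

All our constructions have labels $Y\in\{-1,1\}$ and a hidden index $\theta$, uniform on a finite set $\Theta$, that determines the target function $f_\theta$. A feature contains a region label and a string of independent fair bits, including one bit $\xi_\vartheta$ for each $\vartheta\in\Theta$. The region label and the bits are independent of each other, of any further coordinates, and of the choice of problem.

\begin{lemma}\label{lem:bit}
Suppose that $f_\theta=y_0+\Gamma\xi_\theta$ on a region of probability $p$, where $y_0$ and $\Gamma$ are constants. Suppose also that every guess of $\theta$ from the data and a fresh feature $X_0$ fails with probability at least $\varepsilon$. Then every estimator has average excess risk at least $p\Gamma^2\varepsilon/4$.

If $X_0,\dots,X_N$ are jointly independent of $\theta$ and $|\Theta|\ge2^{n+1}$, one may take $\varepsilon=1/2$.
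\end{lemma}

\begin{proof}
Let $\theta'$ be an independent draw from the posterior of $\theta$ given the data and $X_0$. The average risk is at least the expected posterior variance of $f_\theta(X_0)$, which equals $\frac12\E(f_\theta(X_0)-f_{\theta'}(X_0))^2$. The region label and bits of $X_0$ do not affect the posterior, and so they are independent of $(\theta,\theta')$. Thus the risk is at least $\frac12\cdot p\Gamma^2\cdot\frac12\Pr(\theta'\ne\theta)$. Since $\theta'$ is a guess, the first claim follows.

For the second claim, fix any one of the $2^n$ label strings. A guess computed from that string and the features equals $\theta$ with probability $1/|\Theta|$. A union bound over the strings finishes the proof.
\end{proof}

We give one family with risk at least $\Omega(\delta)/16$ and another with risk at least $\phi/48$, where $\phi=\Phi_\rho(6144n,N)$. The larger of these is at least $(\Omega(\delta)+\phi)/64$. In each construction we may assume that the claimed bound is positive.

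\paragraph{The source term.} Choose $a\ne a'$ and $b$ such that $p\,(G(a,b)-G(a',b))^2\ge\Omega(\delta)/2$, where $p=\min\{1,\delta^2/(a-a')^2\}$. Let $|\Theta|=2^{n+1}$, $h\equiv a$ and $w\equiv b$. Set $f^{so}=a+(a'-a)\xi_\theta$ on a region of probability $p$, and $f^{so}=a$ elsewhere. Then $\|h-f^{so}\|\le\delta$, and the learner that always returns $b$ has $r\equiv0$. Lemma~\ref{lem:bit} gives the bound $\Omega(\delta)/16$.

\paragraph{The area term.} From now on $h=f^{so}$. Put $\bar n=6144n$ and $t=\phi/2$, and write $\lambda=\lambda(t)$ and $\Lambda=\Lambda(t)$. By the definition of $\phi$,
\[
\int_{J(t)}\rho(\min\{s\bar n,N\})\,ds\ge t .
\]
In particular $\Lambda>0$. The integrand is at most $\rho_N+\rho(s\bar n)$, so at least one of the following holds:
\[
\text{(A)}\quad 2\Lambda\rho_N\ge t/2,\qquad\qquad
\text{(B)}\quad\int_{\lambda\bar n}^{2\Lambda\bar n}\rho(x)\,dx\ge\bar nt/2 .
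\]
Let $(a_0,b_0,b_0')$ attain $\lambda$ and let $(a_1,b_1,b_1')$ attain $\Lambda$, with corresponding differences $\Gamma_0$ and $\Gamma_1$. Put $p_0=t/\max\{t,\Gamma_0^2\}$ and $p_1=t/\Gamma_1^2$, both in $(0,1]$. With $v=t/\lambda$ and $u=t/\Lambda$ we have
\begin{equation}\label{eq:pairs}
p_0(b_0-b_0')^2=v,\quad p_0\Gamma_0^2\le t,\qquad
p_1(b_1-b_1')^2=u,\quad p_1\Gamma_1^2=t,\qquad u\le v\le4 .
\end{equation}

\paragraph{Case (A): too few features.} Here $u\le4\rho_N$. Recall that $M=N+1$, and take a prime $q\ge M(2M)^{M+1}$. Problems are indexed by polynomials $\psi$ of degree at most $M$ over $\mathbb F_q$, with the uniform prior. Let $\theta\in\Theta=\mathbb F_q$ be the coefficient of degree $M$.

Each feature carries an additional pair $(U,\psi(U))$, with $U$ uniform on $\mathbb F_q$. Let $h\equiv a_1$. Set $w_\theta=b_1+(b_1'-b_1)\xi_\theta$ on a region of probability $p_1$, and $w_\theta=b_1$ elsewhere.

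The values of $\psi$ at any $M$ or fewer distinct points are uniform and independent of $\theta$. Hence $X_0,\dots,X_N$ are jointly independent of $\theta$. Since $q\ge2^{n+1}$, Lemma~\ref{lem:bit} gives risk at least $t/8$.

The learner inspects its $j$ training features together with the evaluation point. If they contain $M+1$ distinct values of $U$, it interpolates $\psi$ and predicts $w_\theta$. Otherwise it predicts $b_1$. For $j\le N$ this gives $r_j\le u/2\le2\rho_j$. For $j\ge M$, interpolation fails with probability at most
\[
q^M(M/q)^{j+1}=M^M(M/q)^{j+1-M}\le M^M(2M)^{-(j+1)}\le2^{-(j+1)},
\]
where we used $(M+1)(j+1-M)\ge j+1$. So $r_j\le4\cdot2^{-(j+1)}\le2\rho_j$ in this range too.

\paragraph{Case (B): too few labels.} We store parts of $\theta$ at many scales using the pair $(b_0,b_0')$, whose difference $G$ compresses. We then make the target depend on all of $\theta$ using the pair $(b_1,b_1')$, whose difference $G$ expands.

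\emph{Scales.} We first claim that
\begin{equation}\label{eq:trunc}
\int_0^{2\Lambda\bar n}\min\{v,\rho(x)\}\,dx\ge\bar nt/2 .
\end{equation}
If $\rho(\lambda\bar n)\ge v$, the interval $[0,\lambda\bar n]$ contributes $\lambda\bar nv=\bar nt$. Otherwise $\rho<v$ on $[\lambda\bar n,2\Lambda\bar n]$, and (B) applies.

Let $s_\ell=2^{-\ell}v$ for $\ell=1,\dots,H$, where $H$ is the first index with $s_H\le u/8$. Then $H\ge3$ and $s_H>u/16$. Let $n_\ell$ be the length of the initial interval $\{x\in[0,2\Lambda\bar n]:\rho(x)\ge s_\ell\}$. For every $y\ge0$,
\[
\min\{v,y\}\le s_H+\sum_{\ell=1}^Hs_\ell\mathbf 1\{y\ge s_\ell\}.
\]
Insert $y=\rho(x)$ and integrate. Since $2\Lambda\bar ns_H\le\bar nt/4$, inequality \eqref{eq:trunc} gives $\sum_\ell s_\ell n_\ell\ge\bar nt/4$.

Put $q_\ell=1+\lfloor e^{s_\ell n_\ell/512}\rfloor$ and $\Theta=\prod_{\ell=1}^H\{1,\dots,q_\ell\}$. Then
\begin{equation}\label{eq:size}
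\log|\Theta|\ge\max\{3\log2,\ 3nt\}.
\end{equation}

\emph{Problems.} Besides the bits $\xi_\vartheta$, each feature has independent fair bits $\xi_{\ell,i}$ for $\ell\le H$ and $i\le q_\ell$. The regions are as follows.
\begin{itemize}
\item Region $\ell\in\{1,\dots,H\}$ has probability $p_02^{-\ell-1}$. There $h=a_0$ and $w_\theta=b_0+(b_0'-b_0)\xi_{\ell,\theta_\ell}$.
\item Region $0$ has probability $p_1/2$. There $h=a_1$ and $w_\theta=b_1+(b_1'-b_1)\xi_\theta$.
\item A last region takes the remaining probability. There $h=a_1$ and $w_\theta=b_1$.
\end{itemize}
The design does not depend on $\theta$. By \eqref{eq:pairs}, region $\ell\ge1$ contributes $s_\ell/4$ to $\|w_\theta-w_{\theta'}\|^2$ if $\theta_\ell\ne\theta_\ell'$. Region $0$ contributes $u/4\le4s_H$ if $\theta\ne\theta'$. The same count for the target functions gives at most $t/4$ from regions $1,\dots,H$ together, and at most $t/4$ from region $0$. Hence
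\begin{equation}\label{eq:dist}
\|w_\theta-w_{\theta'}\|^2\le5\sum_\ell s_\ell\mathbf 1\{\theta_\ell\ne\theta_\ell'\},\qquad
\|f_\theta-f_{\theta'}\|^2\le t/2 .
\end{equation}

\emph{Transfer is hard.} Two laws on $\{-1,1\}$ with means $y,y'\in[-1/2,1/2]$ have relative entropy at most $\frac43(y-y')^2$. By \eqref{eq:dist}, the laws of the data and $X_0$ under any two indices have relative entropy at most $nt$. By \eqref{eq:fano} and \eqref{eq:size}, every guess of $\theta$ succeeds with probability at most $2/3$. Lemma~\ref{lem:bit}, applied to region $0$, gives risk at least $t/24=\phi/48$.

\emph{Direct learning is easy.} The learner estimates each $\theta_\ell$ by least squares on region $\ell$ and returns $w_{\hat\theta}$. Fix a wrong value of $\theta_\ell$. Let $\Delta(x)$ be the change it makes to $w_\theta$ on region $\ell$, and let $\Delta=0$ elsewhere. Then $\|\Delta\|^2=s_\ell/4$ and $|\Delta|\le2$.

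On one observation $(X,V)$, the excess squared loss of the wrong value is $Z=\Delta(X)^2-2(V-w_\theta(X))\Delta(X)$. By \eqref{eq:channel},
\[
\E e^{-Z/16}\le\E e^{-\Delta(X)^2/32}\le1-\|\Delta\|^2/64\le e^{-s_\ell/256}.
\]
So on $j$ observations, the wrong value fits at least as well as the true one with probability at most $e^{-js_\ell/256}$. A union bound over the $q_\ell-1$ wrong values gives
\[
\Pr(\hat\theta_\ell\ne\theta_\ell)\le e^{-js_\ell/512}\qquad\text{for }j\ge n_\ell .
\]
If $j<n_\ell$, then $s_\ell\le\rho_j$, and these geometrically decreasing scales sum to at most $2\rho_j$. By \eqref{eq:dist},
\[
r_j\le10\rho_j+5\sum_\ell s_\ell e^{-js_\ell/512}
\le10\rho_j+10\int_0^2e^{-js/512}\,ds\le10\rho_j+\frac{5140}{j+1}\le C_0\rho_j .
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

The doubling condition gives
\[
\Phi_\rho(n/400,N/2)\le\kappa^9\Phi_\rho(n,N),\qquad \Phi_\rho(n,N)\le\kappa^{13}\Phi_\rho(6144n,N).
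\]
It remains to absorb the term $C/n$ in Theorem~\ref{thm:upper}. Let $\omega=\max\Gamma^2$. For $t\le\omega$ we have $\Lambda(t)\ge\omega/4$, and
\[
\int_{\Lambda(t)}^{2\Lambda(t)}\rho(sn/400)\,ds\ge\frac{\Lambda(t)}{1+\Lambda(t)n/200}\ge\frac18\min\{\omega,1/n\}.
\]
For $t>\omega$, the summand $t$ alone exceeds this bound. So $\Phi_\rho(n/400,N/2)\ge\frac18\min\{\omega,1/n\}$, which settles the case $\omega\ge1/n$. If $\omega<1/n$, the estimator $G(h,0)$ has risk at most $2\omega+4\Omega(\delta)$, which suffices.

We now verify the table. In each row $\Omega(\delta)\asymp\delta^2$. A nonempty window satisfies $[\Lambda,2\Lambda]\subset J\subset[0,2\Lambda]$, so the area at $t$ is of order
\[
\int_{J(t)}\rho(sn)\,ds+\Lambda(t)\rho_N .
\]
For $t\le1/16$ we have $\Lambda(t)\asymp t^{1-1/\gamma}$, where we read $\gamma=1$ in the first two rows.

If $\rho_j=(j+1)^{-\zeta}$, the area is of order $\Lambda(t)^{1-\zeta}n^{-\zeta}+\Lambda(t)N^{-\zeta}$. Balancing each term with $t$ gives the stated rates.

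If $\rho_j=1/(j+1)$, balancing $t$ with $\Lambda(t)\rho_N$ gives $N^{-\gamma}$. In the first row $J(t)=[1/16,1/8]$ for $t\le1/16$, so the integral is of order $1/n$. In the other rows it is $O(n^{-1}\log n)$ whenever $t\ge1/n$.

For the matching lower bound, note that $\lambda(t)\le t^{2/3}$ in those rows for $t\le1$. For the cubic, take $(b,b')=(t^{1/6},0)$. For the other two functions, take $a=0$ and $(b,b')=(1,-1)$. Hence, for large $n$ and $t\le n^{-1/2}$, the window contains $[n^{-1/3},c]$ for a constant $c>0$, and the integral is at least of order $n^{-1}\log n$. Any larger $t$ is itself at least of this order. \qed

\subsection{Proof of Corollary~\ref{cor:class}}

Every window lies in $[L_0^2,2L^2]$. So Theorem~\ref{thm:upper} involves only sample sizes of at least $m=\lfloor cn\rfloor$, for any $c\le\min\{L_0^2/400,1/2\}$. Take a learner that is nearly minimax at size $m$ and ignores all later observations. Then $\Phi_r(n/400,n/2)\le2L^2r_m$, which proves the first inequality.

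For the second, we apply the same argument to the inverse transformation. Define $G'(a,2G(a,b))=b/2$. Extend $G'(a,\cdot)$ monotonically to $[-1,1]$ by affine pieces whose slopes have absolute value $1/4$. Then $G'$ is continuous and $|G'|\le1$. It is bi-Lipschitz in its second argument, with constants depending only on $L_0$ and $L$.

A nearly minimax transfer estimator at size $m$ yields a learner for $w'=2G(h,w)$. We halve the labels, apply the estimator, average over any internal randomness, double the result and clip it. The risk of this learner on $\mathcal C$ is at most $4\mathfrak T_m$, up to an arbitrarily small error.

Direct observations $(X,V)$ of $w$ give target data $(X,V/2)$ with regression function $w/2=G'(h,w')$. Theorem~\ref{thm:upper} for $G'$ therefore estimates $w/2$ with risk at most $C'(\mathfrak T_m+1/n)$, after decreasing $c$ if necessary. \qed

\subsection{Proof of Theorem~\ref{thm:select}}

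Lemma~\ref{lem:count} and \eqref{eq:W} hold for each pair $(G_i,\A_i)$. Let $W$ now be the maximum over all $Q$ pairs. Then $\E e^{kW/4}\le Qe^{10}$, so $\E W\le(40+4\log Q)/k$. Steps~3 and~4 of the proof of Theorem~\ref{thm:upper} apply with the comparator taken from any one pair. \qed

\end{document}
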